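\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[Identifiability Under a Clockless Coalescent with Variable Rates]
{Identifiability of Species Phylogenies Under a Clockless Coalescent with Arbitrary Rates Across Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single-site patterns under the multispecies coalescent with no molecular clock, branch-specific population sizes, an irreducible time-reversible rate matrix $Q$, and an unknown, unrestricted distribution of rates across sites. We prove that the unrooted four-taxon species tree is identifiable if and only if $Q$ has a repeated eigenvalue. When it has one, as in JC69, K2P, F81 and F84, the unrooted tree is identifiable for any number of taxa and at every parameter value. When it does not, there is an open set of parameters, with a short internal branch, whose distributions arise exactly from all three quartets. For almost every HKY85, TN93 or GTR matrix, the same failure occurs for every number of taxa. We also prove that without a clock, SVDQuartets is positively misleading on an open set of four-taxon trees, for every such $Q$ with at least three states, whenever rates vary across sites or the data are restricted to variable or biallelic sites.
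\end{abstract}

\maketitle

\section{Introduction}

A species tree records the order in which a group of species diverged. Because of incomplete lineage sorting, different positions of the genome can have genealogies that disagree with this tree and with each other. The multispecies coalescent describes this variation, and together with a substitution model it assigns a probability to each pattern of bases at a site. Site-based methods infer the species tree from the frequencies of these patterns, without estimating any gene tree.

Two further features of real data complicate this task: lineages evolve at different speeds, and so do sites. Either feature alone can be handled. With a molecular clock, Chifman and Kubatko \cite{CK15} proved that the unrooted species tree is generically identifiable under GTR+I+$\Gamma$, using the rank conditions behind SVDQuartets \cite{CK14}. Their symmetry argument, and the consistency of SVDQuartets \cite{WK}, extend to very general mixtures on clock-like trees \cite{ALR23}. Long and Kubatko \cite{LK} removed the clock for single-rate GTR models. Allman, Long and Rhodes \cite{ALR19} proved identifiability at all parameter values in both settings by means of log-det distances.

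Much less is known when the two features occur together. Long and Kubatko noted that their rank bound no longer applies, and they recovered identifiability only for the Jukes--Cantor model with invariant sites and discrete gamma rates. Log-det distances can fail in this setting \cite[Section 7]{ALR19}. The CASTER method of Zhang, Nielsen and Mirarab \cite{ZNM} tolerates both kinds of rate variation using single sites under the F84 model, and turns to pairs of sites for richer models. It is natural to ask whether these restrictions come from the methods or from the data.

In this paper, we show that they come from the data, once the rate distribution is left unspecified. For an irreducible reversible rate matrix $Q$, the unrooted quartet is identifiable exactly when $Q$ has a repeated eigenvalue (Theorem \ref{thm:main}). In that case a linear statistic recovers the unrooted tree on any number of taxa. Otherwise there is an open set of parameters, with a short internal branch, on which a wrong quartet reproduces the site pattern distribution exactly. The true rates may be gamma distributed, and the competing rate distribution may be arbitrarily close to them. For almost every HKY85, TN93 and GTR matrix, adding taxa does not remove the ambiguity (Theorem \ref{thm:n}).

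We then turn to SVDQuartets. For four taxa and at least three states, we prove that arbitrarily small departures from the clock can make it positively misleading if rates vary across sites. The same happens with a single rate if only variable sites, or only biallelic SNPs, are retained (Theorem \ref{thm:svd}). The concluding section of the arXiv version of \cite{LK} suggests that the clockless guarantee carries over to SNP data, and our theorem shows that it does not.

Several earlier ideas enter the proofs. Our statistic belongs to the family of linear invariants introduced by Lake \cite{Lake} (see also \cite{Cav,CS}). Its use under the coalescent generalizes the Jukes--Cantor relations of \cite{LK} and the F84 score of \cite{ZNM}. Without a coalescent, Steel, Sz\'ekely and Hendy \cite{SSH} showed that unrestricted rates can hide the tree under the symmetric two-state model. \v{S}tefankovi\v{c} and Vigoda \cite{SV} used convexity to relate ambiguous mixtures to the absence of linear tests. What is new here is the spectral criterion and, in particular, its necessity under the coalescent. The coalescent matters: for HKY85 the tree is identifiable under arbitrary rates when there is no incomplete lineage sorting (Example \ref{ex:hky}).

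Section \ref{sec:model} describes the model and the coordinates we use. Section \ref{sec:id} contains the identifiability theorems and the analysis of SVDQuartets. Section \ref{sec:conc} discusses their scope.

\section{The multispecies coalescent with variable rates}
\label{sec:model}

\subsection{The model}

Throughout, $Q$ is an irreducible rate matrix on $\kappa\ge2$ states that is reversible with respect to its stationary distribution $\pi$.

Let $S$ be a rooted tree on $n$ taxa. Each edge $e$ has a length $\tau_e>0$, and root-to-leaf distances need not be equal. Each internal edge, and the infinite population above the root, has a size $N_e>0$. Going back in time, each pair of lineages in that population coalesces at rate $\rho_e=1/(2N_e)$. One lineage is sampled per taxon. We write $\theta=(\tau,\rho)$, which ranges over an open orthant $\Theta_S$. This is the clockless $p$-coalescent of \cite{LK}. Species trees are binary, but we use nonbinary trees as limiting cases.

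A site of rate $r\ge0$ receives a gene tree from the coalescent. It then evolves on that gene tree with rate matrix $rQ$ and root distribution $\pi$. Let $P(S,\theta,r)$ be the law of the leaf states $(X_1,\dots,X_n)$. A change of time units gives
\begin{equation}\label{eq:scale}
P(S,(\tau,\rho),r)=P(S,(r\tau,\rho/r),1)\qquad(r>0).
\end{equation}
A \emph{rate distribution} is a probability measure $\mu$ on $[0,\infty)$ other than the point mass at $0$. The observed site pattern distribution is
$$P(S,\theta,\mu)=\int P(S,\theta,r)\,d\mu(r).$$
Invariant sites, gamma rates and free rate classes are all special cases. By \eqref{eq:scale}, a finite mean of $\mu$ can be normalized to one by rescaling $\theta$, so we impose no normalization.

\subsection{Spectral coordinates}

Choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{\kappa-1}$ of $L^2(\pi)$ with $Q\phi_i=-\lambda_i\phi_i$. Then $\lambda_0=0$ and $\lambda_i>0$ for $i\neq 0$. We say that $Q$ has \emph{simple spectrum} if the $\lambda_i$ are distinct. Put $\nu_{ijk}=\E_\pi[\phi_i\phi_j\phi_k]$, so that $\phi_i\phi_j=\sum_m\nu_{ijm}\phi_m$. For a tuple of \emph{labels} $I=(i_1,\dots,i_n)$, define
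$$p_I=\E\Big[\prod_{s=1}^n\phi_{i_s}(X_s)\Big].$$
The $\kappa^n$ numbers $p_I$ are linear coordinates for the distribution. They are bounded by a constant depending only on $Q$ and $n$, and $p_{(0,\dots,0)}=1$. We write $p_I^*$ for the same expectation conditional on a gene tree.

The pruning algorithm computes $p_I^*$ as follows. A lineage with label $i$ acquires the factor $e^{-r\lambda_it}$ in time $t$. When lineages with labels $i$ and $j$ merge, we sum over the new label $m$ with weight $\nu_{ijm}$. The last remaining lineage must have label $0$.

Averaging over the coalescent, an edge of $S$ acts on tuples of labels by $\exp(r\tau_eD+\rho_e\tau_eC)$, for fixed matrices $D$ and $C$. If $k$ lineages with labels $J=(j_1,\dots,j_k)$ enter the root population, of coalescence rate $\rho$, they contribute a factor $G(J)$. Conditioning on the first coalescence gives $G(m)=\delta_{m0}$ for $k=1$, and for $k\ge2$
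\begin{equation}\label{eq:rec}
\Big(\tbinom k2\rho+r\sum_s\lambda_{j_s}\Big)G(J)=\rho\sum_{s<t}\sum_m\nu_{j_sj_tm}\,G(J^{st\to m}).
\end{equation}
Here $J^{st\to m}$ is $J$ with $j_s,j_t$ replaced by the single label $m$.

It follows that $p_I(S,\theta,r)$ is real analytic in $(\theta,r)$. It remains so where $r$, any edge lengths, or any non-root coalescence rates are zero. We use freely that a nonzero analytic function on a connected domain vanishes only on a null set \cite{Mit}. Since no coalescence occurs on the pendant edges, whose lengths we denote by $\tau_1,\dots,\tau_n$, we also have
\begin{equation}\label{eq:pend}
p_I(S,\theta,r)=\exp\Big(-r\sum_s\lambda_{i_s}\tau_s\Big)\,g_I(S,\theta,r),
\end{equation}
where $g_I$ does not depend on the pendant lengths.

\section{Identifiability of the species tree}
\label{sec:id}

We first describe the form that nonidentifiability will take. Let $S_0$ be a nonbinary rooted tree with parameters $\theta_0$, and let $S$ be a binary resolution of $S_0$. Call $\theta\in\Theta_S$ \emph{$\delta$-close} to $\theta_0$ if
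\begin{itemize}
\item every parameter inherited from $S_0$ is within $\delta$ of its value in $\theta_0$, and
\item every new edge has $\tau_e<\delta$ and $\rho_e\tau_e<\delta$.
\end{itemize}
Such $\theta$ form a nonempty open set. By the description above, $P(S,\theta,r)\to P(S_0,\theta_0,r)$ for each $r$ as $\delta\to0$.

\begin{defn}
A nonbinary tree $S_0$ on $n$ taxa is \emph{unresolvable} for $Q$ if the following holds for every rate distribution $\mu$ whose support contains at least $\kappa^n$ positive points. For almost every $\theta_0\in\Theta_{S_0}$ and every $\varepsilon>0$, there is $\delta>0$ such that, for any binary resolutions $S,S'$ and any $\theta\in\Theta_S$, $\theta'\in\Theta_{S'}$ that are $\delta$-close to $\theta_0$, some rate distribution $\mu'$ satisfies
$$P(S',\theta',\mu')=P(S,\theta,\mu)\qquad\text{and}\qquad\Big|\frac{d\mu'}{d\mu}-1\Big|\le\varepsilon.$$
\end{defn}

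For instance, $\mu$ may be any continuous gamma distribution, with or without invariant sites.

\begin{thm}\label{thm:main}
Let $Q$ be an irreducible reversible rate matrix.
\begin{enumerate}
\item Suppose $Q$ has a repeated eigenvalue. Then for all $n\ge4$, all binary $S$, all $\theta$ and all $\mu$, the distribution $P(S,\theta,\mu)$ determines the unrooted topology of $S$. This holds even among competing models with any other irreducible reversible rate matrix.
\item Suppose $Q$ has simple spectrum. Then $(a,(b,c,d))$ is unresolvable. In particular, the unrooted quartet is not generically identifiable, even if $Q$ is known and $\mu$ is restricted to $\kappa^4$ free rate classes.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:n}
Every nonbinary rooted tree on $n\ge4$ taxa is unresolvable for
\begin{enumerate}
\item every two-state matrix, and every K3P matrix with simple spectrum;
\item almost every $\kappa$-state GTR matrix;
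\item almost every HKY85 matrix, and almost every TN93 matrix.
\end{enumerate}
\end{thm}

\subsection{Rate matrices with a repeated eigenvalue}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
We first recover the eigenspaces of $Q$. The one-taxon marginals give $\pi$. Let $d$ be the gene tree distance between two fixed taxa. Their joint distribution is $\operatorname{diag}(\pi)\,\E[e^{rdQ}]$. The matrix $\E[e^{rdQ}]$ multiplies $\phi_i$ by $\E[e^{-\lambda_ird}]$, which is strictly decreasing in $\lambda_i$. So its eigenspaces are exactly those of $Q$, and any rate matrix producing the same distribution has these eigenspaces too.

Choose independent vectors $f,g$ in one eigenspace, with eigenvalue $-\lambda$, and set
$$\omega(x,y)=f(x)g(y)-g(x)f(y).$$
For four taxa, define
\begin{align*}
\Omega_{ab|cd}&=\omega(X_a,X_b)\,\omega(X_c,X_d),\\
\Omega_{ac|bd}&=\omega(X_a,X_c)\,\omega(X_b,X_d),\\
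\Omega_{ad|bc}&=\omega(X_a,X_d)\,\omega(X_b,X_c).
\end{align*}
We claim that the split displayed by $S$ is the only one with $\E[\Omega]=0$. Quartets determine the unrooted tree \cite{SS}, so this suffices.

Condition on $r$ and on the gene tree of the four taxa, which by reversibility we may regard as unrooted. Let $\ell$ be the sum of its four pendant lengths and $u$ its internal length. Put
$$W=e^{-r\lambda\ell}\sum_{x,y}\pi_x\,(e^{ruQ})_{xy}\,\omega(x,y)^2 .$$
Then $W\ge0$, and $W>0$ whenever $ru>0$. A pendant edge multiplies $f$ and $g$ by the same scalar. Since $\omega$ is antisymmetric, the conditional expectations are as follows.
$$
\begin{array}{c|ccc}
\text{gene tree}&\Omega_{ab|cd}&\Omega_{ac|bd}&\Omega_{ad|bc}\\\hline
ab|cd&0&W&W\\
ac|bd&W&0&-W\\
ad|bc&-W&-W&0
\end{array}
$$
Let $w_1,w_2,w_3$ be the expectations of $W$ times the indicators of these three gene tree topologies.

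Suppose the restriction of $S$ is $(a,(b,(c,d)))$ or $((a,b),(c,d))$. Its population sizes may change along an edge, which does not affect the argument. Let $\mathcal A$ be the event that the two lineages of some cherry coalesce in the edge directly above that cherry. This event has positive probability, and on it the gene tree is $ab|cd$ with $u>0$ almost surely.

Off $\mathcal A$, the lineages $b,c,d$ enter a common population without having coalesced, and they are exchangeable above that point. Permuting them there preserves $\ell$ and $u$, and permutes the three topologies transitively. So the complement of $\mathcal A$ contributes equally to $w_1,w_2,w_3$. Therefore
$$\E[\Omega_{ab|cd}]=w_2-w_3=0,\qquad \E[\Omega_{ac|bd}]=\E[\Omega_{ad|bc}]=\E[W1_{\mathcal A}]>0. \qedhere$$
\end{proof}

Given the eigenspace, choosing the split whose empirical mean of $\Omega$ is smallest in absolute value is a consistent method. Constant sites contribute zero, so they may be discarded. The argument applies to each $(\theta,r)$ separately, so the method also allows branch lengths and population sizes to vary among sites.

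\subsection{Rate matrices with simple spectrum}

Call a nonbinary tree $S_0$ \emph{full} if every coordinate $p_I$ that vanishes identically on $S_0$ also vanishes identically on each binary resolution of $S_0$.

\begin{prop}\label{prop:mimic}
If $Q$ has simple spectrum and $S_0$ is full, then $S_0$ is unresolvable.
\end{prop}

\begin{proof}
Let $Z$ be the set of $I$ for which $p_I$ is not identically zero on $S_0$, and put $z=|Z|\le\kappa^n$. Choose distinct positive points $r_1,\dots,r_z$ in the support of $\mu$. We claim that the analytic function
$$\Delta(\theta_0)=\det\big(p_I(S_0,\theta_0,r_j)\big)_{I\in Z,\;1\le j\le z}$$
is not identically zero.

By \eqref{eq:scale}, each $g_I(S_0,\cdot,r_j)$ with $I\in Z$ is a nonzero analytic function. Fix the non-pendant parameters so that none of these functions vanishes. Because the spectrum is simple, the vectors $(\lambda_{i_1},\dots,\lambda_{i_n})$ are distinct for distinct $I$. Hence there is a positive vector $t$ for which the numbers $a_I=\sum_s\lambda_{i_s}t_s$ are distinct.

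Take the pendant lengths to be $Tt$. By \eqref{eq:pend}, the term of $\Delta$ belonging to a bijection $j\mapsto I_j$ is a nonzero constant times $\exp(-T\sum_jr_ja_{I_j})$. By the rearrangement inequality, exactly one bijection minimizes $\sum_jr_ja_{I_j}$. Its term dominates as $T\to\infty$, which proves the claim.

Now fix $\theta_0$ with $\Delta(\theta_0)\ne0$, as holds almost everywhere. The functions $r\mapsto p_I(S_0,\theta_0,r)$, $I\in Z$, are continuous and linearly independent on the support of $\mu$. So their Gram matrix $\Gamma_0$ in $L^2(\mu)$ is invertible.

Let $\theta,\theta'$ be $\delta$-close to $\theta_0$. Let $\Gamma$ be the Gram matrix of the functions $p_I(S',\theta',\cdot)$, $I\in Z$, and set
$$v_I=p_I(S,\theta,\mu)-p_I(S',\theta',\mu)\qquad(I\in Z).$$
By dominated convergence, $\Gamma\to\Gamma_0$ and $v\to0$ as $\delta\to0$. For small $\delta$ we may therefore define
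$$h(r)=\sum_{J\in Z}(\Gamma^{-1}v)_J\;p_J(S',\theta',r),\qquad d\mu'=(1+h)\,d\mu.$$
The coordinates are uniformly bounded, so $\sup|h|\le\min(\varepsilon,1/2)$ once $\delta$ is small enough.

By construction, $p_I(S',\theta',\mu')=p_I(S,\theta,\mu)$ for all $I\in Z$. The case $I=(0,\dots,0)$ shows that $\mu'$ has total mass one. For $I\notin Z$, both sides are zero because $S_0$ is full.
\end{proof}

Suppose that $\mu$ has exactly $\kappa^n$ atoms, all positive. Then $\mu'$ has the same atoms. Moreover, $\Gamma$ stays near $\Gamma_0$ and $v$ stays near $0$ when the atoms and weights of $\mu$ are perturbed slightly. So in the finite-dimensional model with $\kappa^n$ free rate classes, an open set of parameters for $S$ gives distributions that also arise from $S'$.

It remains to prove fullness. A coordinate $p_I$ is an average over gene trees of terms of both signs, and we must exclude the possibility that these cancel identically on $S_0$ but not on a resolution.

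\subsection{Four-leaf trees}

The three resolutions of $(a,(b,c,d))$ display the three unrooted quartets. Theorem \ref{thm:main}(2) therefore follows from Proposition \ref{prop:mimic}, the paragraph after it, and the next lemma.

\begin{lemma}\label{lem:four}
Let $Q$ have simple spectrum. If $p_I$ vanishes identically on $(a,(b,c,d))$, then $p_I^*=0$ on every gene tree.
\end{lemma}

\begin{proof}
Write $I=(i,j_1,j_2,j_3)$, where $i$ is the label of $a$. For $\{t,u,v\}=\{1,2,3\}$, set
$$c_{t,m}=\nu_{ij_tm}\,\nu_{mj_uj_v}.$$
On an unrooted gene tree of internal length $s$ that pairs $a$ with the taxon in position $t$, the coordinate $p_I^*$ is a positive multiple of $\sum_mc_{t,m}e^{-r\lambda_ms}$. So it is enough to show that all $c_{t,m}$ vanish.

Set the root coalescence rate to $1$ and put
$$R(x)=\frac1{1+2rx},\qquad \gamma(x,y,z)=\frac{R(x)+R(y)+R(z)}{3+r(x+y+z)}.$$
Let $x_t=\lambda_{j_t}$ and $\Lambda=x_1+x_2+x_3$. The recursion \eqref{eq:rec} gives $G(k,l)=\delta_{kl}R(\lambda_k)$, then $G(k,l,m)=\nu_{klm}\gamma(\lambda_k,\lambda_l,\lambda_m)$, and then
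\begin{equation}\label{eq:G4}
\big(6+r(\lambda_i+\Lambda)\big)G(I)=\sum_{t,m}c_{t,m}\big[\gamma(\lambda_i,x_t,\lambda_m)+\gamma(\lambda_m,x_u,x_v)\big].
\end{equation}

\emph{Step 1: linear conditions.}
Let the edge above $(b,c,d)$ have length $L$ and coalescence rate $\rho$. Separating the cases of zero, one and two coalescences in this edge,
$$g_I=e^{-(3\rho+r\Lambda)L}G(I)+\rho\int_0^Le^{-r\Lambda(L-s)}\,\Psi(s)\,ds+O(\rho^2),$$
where
$$\Psi(s)=\sum_{t,m}c_{t,m}\,\gamma(\lambda_i,x_t,\lambda_m)\,e^{-r(x_t+\lambda_m)s}.$$
Since $g_I$ vanishes for all $\rho,L,r$, both $G(I)$ and $\Psi$ vanish identically.

Group the terms of $\Psi$ by the value $w=x_t+\lambda_m$. Within a group, the denominator $3+r(\lambda_i+w)$ of $\gamma$ is common. Hence, for all $r$,
$$\sum_{(t,m):\,x_t+\lambda_m=w}c_{t,m}\big[R(\lambda_i)+R(x_t)+R(\lambda_m)\big]=0.$$
Setting $r=0$ shows that these $c_{t,m}$ sum to zero, so the term $R(\lambda_i)$ can be dropped. The functions $R(\lambda_k)$ of $r$ are linearly independent, and two different unordered pairs of labels with eigenvalue sum $w$ have no label in common. Thus, for every unordered pair $\{k,l\}$, with $k=l$ allowed,
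\begin{equation}\label{eq:pair}
\sum_{(t,m):\,\{j_t,m\}=\{k,l\}}c_{t,m}=0.
\end{equation}
By Parseval's identity, $\sum_mc_{t,m}=\E_\pi[\phi_i\phi_{j_1}\phi_{j_2}\phi_{j_3}]$ for each $t$. Summing \eqref{eq:pair} over all pairs shows that this common value is zero:
\begin{equation}\label{eq:row}
\sum_mc_{t,m}=0\qquad(t=1,2,3).
\end{equation}

\emph{Step 2: repeated labels.}
If $j_1=j_2=j_3$, then $c_{t,m}$ does not depend on $t$, and \eqref{eq:pair} gives $3c_{t,m}=0$.

If exactly two labels agree, say $j_1=j_2\ne j_3$, then $c_{1,m}=c_{2,m}$. For $m\ne j_3$, equation \eqref{eq:pair} for $\{j_1,m\}$ gives $2c_{1,m}=0$. Then \eqref{eq:row} gives $c_{1,j_3}=0$, and \eqref{eq:pair} for $\{j_3,m\}$ gives $c_{3,m}=0$ for all $m$.

\emph{Step 3: distinct labels.}
If $j_1,j_2,j_3$ are distinct, \eqref{eq:pair} says that $c_{t,m}=0$ unless $m\in\{j_u,j_v\}$, and that $c_{t,j_u}=-c_{u,j_t}$. Together with \eqref{eq:row}, this leaves one free constant $c$:
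$$c_{1,j_2}=c_{2,j_3}=c_{3,j_1}=c,\qquad c_{2,j_1}=c_{3,j_2}=c_{1,j_3}=-c.$$
The first terms in the brackets of \eqref{eq:G4} sum to $\Psi(0)=0$. With $A(x,y)=\gamma(x,x,y)-\gamma(x,y,y)$, the identity $G(I)=0$ becomes
$$c\,\big[A(x_1,x_2)+A(x_2,x_3)+A(x_3,x_1)\big]=0.$$
Let $s_k$ be the sum of the $k$th powers of the arguments of $\gamma$. The coefficient of $r^3$ in $\gamma$ is $-\frac13\big(8s_3+\frac43s_1s_2+\frac13s_1^3\big)$. The coefficient of $r^3$ in $A(x,y)$ is therefore
$$-\tfrac{43}{9}(x^3-y^3)-\tfrac23xy(x-y).$$
In the cyclic sum this gives $\frac23(x_1-x_2)(x_2-x_3)(x_3-x_1)$, which is nonzero. Hence $c=0$.
\end{proof}

\subsection{Trees with any number of leaves}

\begin{proof}[Proof of Theorem \ref{thm:n}]
The matrices in (1), and almost all those in (2) and (3), have simple spectrum. Setting the internal lengths of any $S_0$ to zero gives the star tree, on which $g_I=G(I)$. By Proposition \ref{prop:mimic}, it is enough to show for each $I$ that
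\begin{equation}\label{eq:alt}
G(I)\not\equiv0,\quad\text{or}\quad p_I^*=0\text{ on every gene tree.}
\end{equation}
There are only countably many $I$, so the exceptional null set may depend on $I$.

(1) Here we can arrange that all $\nu_{ijk}\ge0$. For K3P the $\phi_i$ are the characters of $\mathbb Z_2^2$, and for two states we choose the sign of $\phi_1$. Every term in the pruning sum is then nonnegative, and whether it is positive does not depend on the branch lengths. On the star tree every gene tree topology has positive probability, so \eqref{eq:alt} follows.

(2) Let $d$ be the number of nonzero labels in $I$. If $d=1$, or if $d=2$ and the two labels differ, then $p_I^*=0$ on every gene tree. If $d=0$, or if $d=2$ and the labels agree, then $G(I)>0$.

Let $d\ge3$, and let $U$ be the orthogonal matrix with $U_{xi}=\sqrt{\pi_x}\,\phi_i(x)$. At $r=0$,
$$G(I)=\E_\pi\Big[\prod_s\phi_{i_s}\Big]=\sum_x\pi_x^{1-d/2}\prod_{s:\,i_s\ne0}U_{xi_s}.$$
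This is an analytic function on the manifold of pairs $(\pi,U)$ with $U_{x0}=\sqrt{\pi_x}$. That manifold has two components, which are exchanged by changing the sign of one column.

Rotate the nonzero-labelled columns so that $U_{1i}^2=(1-\pi_1)/(\kappa-1)$ for all $i\ne0$. Let $\pi_1\to0$ with the other $\pi_x$ bounded below. The term $x=1$ diverges and the others stay bounded. So the function is nonzero almost everywhere on both components. Finally, $(\pi,U,\lambda)\mapsto Q$ is a smooth map between manifolds of equal dimension, so it sends null sets to null sets.

(3) Let $R=\{A,G\}$ and $Y=\{C,T\}$. Up to normalization, every TN93 matrix has the eigenvectors
\begin{equation}\label{eq:tn}
\phi_1=1_R-\pi_R,\qquad\phi_2=\pi_G1_A-\pi_A1_G,\qquad\phi_3=\pi_T1_C-\pi_C1_T.
\end{equation}
Let $n_k$ be the number of times the label $k$ occurs in $I$. The span of $1,\phi_1,\phi_3$ is the algebra of functions that are constant on $R$. It is preserved by $Q$, and its elements multiply $\phi_2$ by scalars. So if $n_2=1$, pruning ends with a multiple of $\phi_2$, and $p_I^*=0$ on every gene tree. The same conclusion holds if $n_3=1$, or if $(n_1,n_2,n_3)=(1,0,0)$.

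Consider any other $I$, and take $r=\rho=1$. In the basis \eqref{eq:tn}, $G(I)$ is a rational function of the HKY85 or TN93 parameters. It suffices to show that it is nonzero somewhere in the common submodel F81, where $Q=\beta(\mathbf 1\pi^T-\mathrm{Id})$.

By Wright's formula \cite{Ewens}, the states of lineages entering the root population are then independent draws from a random frequency vector with the Dirichlet$(2\beta\pi)$ law. Let $B$ be the frequency of $R$, let $B_R$ be the relative frequency of $A$ within $R$, and let $B_Y$ be that of $C$ within $Y$. These are independent beta variables, and
\begin{align*}
G(I)={}&\pi_R^{n_2}\pi_Y^{n_3}\;\E\big[(B-\pi_R)^{n_1}B^{n_2}(1-B)^{n_3}\big]\\
&\times\E\big[(B_R-\E B_R)^{n_2}\big]\;\E\big[(B_Y-\E B_Y)^{n_3}\big].
\end{align*}
We check that none of the three expectations is identically zero in $(\pi,\beta)$.

As $\beta\to0$, a central moment of order $k$ of one of these variables, with mean $q$, tends to $q(1-q)^k+(1-q)(-q)^k$. For $k\ne1$ this is a nonzero polynomial in $q$. This handles the last two expectations, and also the first if $n_2=n_3=0$. If $n_2\ge2$, then as $\pi_R\to0$ the first expectation divided by $\pi_R$ tends to
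$$2\beta\int_0^1b^{\,n_1+n_2-1}(1-b)^{n_3+2\beta-1}\,db>0.$$
The case $n_3\ge2$ is symmetric. A product of nonzero analytic functions is nonzero, so \eqref{eq:alt} holds almost everywhere.
\end{proof}

If complete bottlenecks are admitted, the spectral criterion is exact for every $n$, with no exceptional matrices.

\begin{cor}\label{cor:zero}
Enlarge the model by allowing $N_e=0$ on internal edges, meaning that lineages entering $e$ coalesce immediately. For each fixed $n\ge4$, the unrooted topology is identifiable at all parameter values if and only if $Q$ has a repeated eigenvalue.
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:main}(1) is unchanged. For the converse, let the spectrum be simple and $n\ge5$. Take $S_0=(H,(b,c,d))$, where $H$ is a binary tree on the other $n-3$ taxa. Fix $N_e=0$ on the internal edges of $H$ and on the edge above $H$, whose length we call $\tau_H$.

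Exactly one lineage leaves $H$. So on $S_0$ and on each of its resolutions,
$$p_I=\sum_m u_m\,e^{-r\lambda_m\tau_H}\,p_{(m,j_1,j_2,j_3)}.$$
Here $u_m$ depends only on $r$ and on the labels and lengths within $H$. The last factor is the four-taxon coordinate with the pendant length of $a$ set to zero.

If $p_I\equiv0$ on $S_0$, then varying $\tau_H$ shows that for each $m$ either $u_m\equiv0$ or $p_{(m,j_1,j_2,j_3)}\equiv0$. By Lemma \ref{lem:four}, $p_I\equiv0$ on every resolution. The proof of Proposition \ref{prop:mimic} now applies with the remaining parameters free.
\end{proof}

\begin{ex}\label{ex:hky}
Let the transition and transversion parameters of an HKY85 matrix be $\alpha$ and $\beta$. The eigenvectors \eqref{eq:tn} have
$$\lambda_1=\beta,\qquad\lambda_2=\alpha\pi_R+\beta\pi_Y,\qquad\lambda_3=\alpha\pi_Y+\beta\pi_R.$$
Suppose $\alpha\ne\beta$ and $\pi_R\ne\pi_Y$, so that the spectrum is simple. Consider three complications: incomplete lineage sorting, violation of the clock, and finitely many rate classes of unrestricted number. Any two of them leave the unrooted quartet identifiable.
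\begin{itemize}
\item With a clock, this is \cite[Theorem 8]{ALR19}.
\item With a single rate, it is \cite[Theorem 12]{ALR19}.
\item If all gene trees have the species topology, use $\phi_2\phi_3=0$. The coordinate $p_{(2,2,3,3)}$ is then positive for $ab|cd$ and zero for the other two quartets, which is a linear invariant of Lake's type.
\end{itemize}
By Theorem \ref{thm:main}(2), identifiability fails when all three are present.
\end{ex}

\subsection{SVDQuartets with variable rates and with SNP data}

For four taxa, let $\mathrm{Flat}_{ab|cd}$ be the $\kappa^2\times\kappa^2$ matrix of pattern probabilities with rows indexed by $(X_a,X_b)$ and columns by $(X_c,X_d)$. The \emph{score} of a split is the Frobenius distance from its flattening to the matrices of rank at most $\binom{\kappa+1}2$. SVDQuartets selects the split of least empirical score \cite{CK14}. Filtering the data sets some pattern probabilities to zero and renormalizes the rest. The normalization affects all scores equally, so we ignore it.

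Fernández-Sánchez and Casanellas \cite{FC} observed that unnormalized SVD scores can suffer from long-branch attraction in the setting without a coalescent. The following failure persists with unlimited data, and it occurs even for the models in Theorem \ref{thm:main}(1).

\begin{thm}\label{thm:svd}
Let $\kappa\ge3$, let $Q$ be irreducible and reversible, and let $\mu$ be a rate distribution. Suppose that a four-taxon data set consists of
\begin{enumerate}
\item all sites, where $\mu$ is not a point mass; or
\item the variable sites only; or
\item the sites showing exactly two states only.
\end{enumerate}
Let $\theta_0$ be any parameters on the star tree with $\tau_a=\tau_c>\tau_b=\tau_d$. Then there is $\delta>0$ such that, on every species tree displaying $ab|cd$ with parameters $\delta$-close to $\theta_0$, the score of $ac|bd$ is strictly less than that of $ab|cd$. Hence, with independent sites, SVDQuartets almost surely returns a wrong quartet for all sufficiently large samples.
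\end{thm}

For the proof, fix $r>0$. The states of infinitely many lineages entering the root population are exchangeable. By de Finetti's theorem, they are independent draws from a random probability vector $x$.

\begin{lemma}\label{lem:quad}
If $K$ is a symmetric matrix and $x^TKx=0$ almost surely, then $K=0$.
\end{lemma}

\begin{proof}
Let $Y_1,\dots,Y_4$ be four such states. For any function $h$ of them, \eqref{eq:rec} says that
$$\E\Big[\sum_srQ_sh+\rho\sum_{s<t}(h^{st}-h)\Big]=0.$$
Here $Q_s$ acts on the $s$th argument, and $h^{st}$ is $h$ with $Y_t$ replaced by $Y_s$.

Take $h=K_{Y_1Y_2}K_{Y_3Y_4}$ and condition on $x$. Every term contains the factor $x^TKx=0$, except for $h^{13},h^{14},h^{23},h^{24}$. Each of these four gives $\sum_ix_i(Kx)_i^2$. Thus $x_i(Kx)_i=0$ almost surely, for every $i$.

The expression $x_i(Kx)_i$ is itself a quadratic form in $x$. Applying the same conclusion to it gives $K_{ij}x_ix_j=0$ almost surely for $j\ne i$. Since $\E[x_ix_j]>0$, the matrix $K$ is diagonal. Then $K_{ii}x_i^2=0$ almost surely, so $K=0$.
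\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svd}]
At $\theta_0$ the filtered distribution is symmetric in $a$ and $c$. So $\mathrm{Flat}_{ac|bd}$ has at most $\binom{\kappa+1}2$ distinct rows, and its score is zero. By continuity, it suffices to show that $\mathrm{Flat}_{ab|cd}$ has rank greater than $\binom{\kappa+1}2$ at $\theta_0$.

This flattening is symmetric, and we view it as a quadratic form on $\kappa\times\kappa$ matrices $B$. For unfiltered sites of rate $r>0$, the form is
$$F_r(B)=\E[B_{X_aX_b}B_{X_cX_d}]=\E\big[(x^Te^{r\tau_aQ}Be^{r\tau_bQ^T}x)^2\big]\ge0.$$
Put $M_r=e^{r(\tau_a-\tau_b)Q}$, a matrix with positive entries. By Lemma \ref{lem:quad}, the kernel of $F_r$ is
$$\mathcal N_r=\{B: M_rB\text{ is antisymmetric}\},\qquad\dim\mathcal N_r=\tbinom\kappa2.$$
For $r=0$ we have $F_0(B)=\sum_i\pi_iB_{ii}^2$, whose kernel is the space $\mathcal Z$ of matrices with zero diagonal. Let $F=\int F_r\,d\mu$. By continuity in $r$, $F(B)=0$ implies $F_r(B)=0$ for every $r$ in the support of $\mu$.

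We claim that for $r>0$,
\begin{equation}\label{eq:dim}
\dim(\mathcal N_r\cap\mathcal Z)=\tbinom{\kappa-1}2.
\end{equation}
A vector $w$ annihilates the diagonals of all $B\in\mathcal N_r$ exactly when $\operatorname{diag}(w)M_r^{-1}$ is symmetric. This is equivalent to the symmetry of $M_r^T\operatorname{diag}(w)$, and hence, by reversibility and positivity of $M_r$, to $w$ being a multiple of $\pi$. So these diagonals span a space of dimension $\kappa-1$, which gives \eqref{eq:dim}.

\emph{Case (1).} The support of $\mu$ contains points $r>r'\ge0$. If $r'=0$, then $\ker F$ is a proper subspace of $\mathcal N_r$ by \eqref{eq:dim}. If $r'>0$, let $A=e_1e_2^T-e_2e_1^T$. Then $M_{r'}^{-1}A$ lies in $\mathcal N_{r'}$ but not in $\mathcal N_r$, because $(M_{r-r'}A)_{11}\ne0$. Either way $\dim\ker F<\binom\kappa2$, as required.

\emph{Cases (2) and (3).} Let $\widetilde F$ be the filtered form, and fix $r>0$ in the support of $\mu$. We count its negative and positive eigenvalues.

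On diagonal matrices $B$, the matrix of $\widetilde F$ has zero diagonal, and its off-diagonal entries are the positive probabilities of the patterns $iijj$. Since $\kappa\ge3$, its Perron eigenvalue strictly exceeds all others in modulus. Its trace is zero, so it has at least two negative eigenvalues. Hence so does $\widetilde F$.

In case (2), $\widetilde F$ agrees with $F$ on $\mathcal Z$. By \eqref{eq:dim}, it is positive definite on a subspace of dimension
$$\kappa^2-\kappa-\tbinom{\kappa-1}2=\tbinom{\kappa+1}2-1.$$

In case (3), the restriction of $\widetilde F$ to $\mathcal Z$ is block diagonal. For each pair $i<j$ there is one block, which agrees with $F$ on the matrices $B=\alpha e_ie_j^T+\beta e_je_i^T$. Suppose such a $B$ lies in $\mathcal N_r$, and choose $k\notin\{i,j\}$. Column $k$ of $M_rB$ is zero, so row $k$ is zero too. That row contains $\alpha(M_r)_{ki}$ and $\beta(M_r)_{kj}$, so $B=0$. Thus $\widetilde F$ is positive definite on all of $\mathcal Z$, which has dimension $\kappa^2-\kappa\ge\binom{\kappa+1}2-1$.

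In both cases the rank of $\widetilde F$ is at least $\big(\binom{\kappa+1}2-1\big)+2$.
\end{proof}

For SNP data, the failure needs neither high substitution rates nor extremely short branches.

\begin{ex}\label{ex:snp}
Take JC69 with a single rate $r$, and the tree $((a,b),(c,d))$ with one population size. Measure time in coalescent units. Let $\tau_a=\tau_c=20$ and $\tau_b=\tau_d=10$, and let the two internal edges have total length $f=0.05$.

As $r\to0$, under either filter, the limiting probability of a biallelic pattern is proportional to the expected length of the gene tree edges inducing its split. All other patterns have limiting probability zero. Call these expected lengths $s_a=s_c$ and $s_b=s_d$ for the singleton splits, $x$ for $ab|cd$, and $y$ for each of the other two splits.

In Kingman's coalescent on four lineages, the edges with two descendants have expected total length $1$. Hence $y=e^{-f}/3$. Comparing expected pairwise distances then gives
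$$x=y+f,\qquad\sigma:=s_a+s_b=32-2y,\qquad\eta:=s_a-s_b=10.$$

Use the orthonormal basis of diagonal, symmetrized and antisymmetrized pairs of states. In this basis $\mathrm{Flat}_{ac|bd}$ is the direct sum of a $10\times10$ block and $f$ times the $6\times6$ identity. Its score is therefore at most $\sqrt6f<0.123$.

In $\mathrm{Flat}_{ab|cd}$, the diagonal pairs are coupled to the symmetrized and antisymmetrized pairs by the unsigned and signed incidence matrices of the complete graph on four vertices. Their Gram matrices are $2\,\mathrm{Id}+\mathbf 1\mathbf 1^T$ and $4\,\mathrm{Id}-\mathbf 1\mathbf 1^T$. So this flattening is orthogonally similar to the direct sum of three zeros, two copies of $2y$, one copy of the first matrix below, and three copies of the second:
$$\begin{pmatrix}3x&\sqrt3\sigma\\\sqrt3\sigma&2y\end{pmatrix},\qquad
H=\begin{pmatrix}-x&\sigma&\sqrt2\eta\\\sigma&2y&0\\\sqrt2\eta&0&0\end{pmatrix}.$$
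The least singular value of $H$ is at least
$$\frac{2|\det H|}{\|H\|_F^2}=\frac{8y\eta^2}{x^2+4y^2+2\sigma^2+4\eta^2}>0.107.$$
We have $2y>0.6$, and both singular values of the $2\times2$ block exceed $50$. So thirteen singular values exceed $0.107$, and the score of $ab|cd$ exceeds $0.107\sqrt3>0.185$.

Thus a twofold difference in pendant lengths makes SVDQuartets reject the true quartet on SNP data, for all sufficiently small $r$. Simply counting parsimony-informative sites would give the right answer here, since $x>y$.
\end{ex}

\section{Conclusions}
\label{sec:conc}

When there is no clock and the rates across sites are unrestricted, the spectrum of $Q$ decides whether single-site frequencies determine a quartet. Inside a repeated eigenspace, every pendant edge acts as a scalar, so unequal branch lengths cannot disturb the exchangeability of lineages. When the spectrum is simple, generic pendant lengths give each coordinate its own dependence on the rate. The rate distribution can then adjust the coordinates independently and cancel the signal of a short branch. This explains why the single-site results of \cite{LK} and \cite{ZNM} were obtained for JC and F84, and it shows that no method can extend them to HKY85 or GTR with unrestricted rates.

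It also explains why pairs of sites help. Two sites that share a gene tree and a rate evolve under $Q\otimes\mathrm{Id}+\mathrm{Id}\otimes Q$. This matrix always has a repeated eigenvalue, with eigenvectors $\phi_1\otimes1$ and $1\otimes\phi_1$, so Theorem \ref{thm:main}(1) applies to it.

The negative identifiability results have three limitations. First, they concern unrestricted rate distributions, or many free classes. They do not rule out identifiability within a small parametric family such as the gamma distributions, which is known to hold without a coalescent \cite{AAR}. Second, they concern sufficiently short internal branches, and we have not estimated $\delta$. It may decrease rapidly with $n$, so there is no conflict with results for large trees whose branch lengths are bounded below \cite{MR}. Third, for $n\ge5$ and positive population sizes we have left out a null set of matrices with simple spectrum. We do not know whether any of them is a true exception.

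For SVDQuartets, the clockless guarantee of \cite{LK} depends on having both a single rate and the constant sites. If either is missing, inference is safe from the effect in Theorem \ref{thm:svd} only under further assumptions, such as a clock. When the substitution model has a repeated eigenvalue, the statistics $\Omega$ give a consistent alternative that needs neither, provided that sites with more than two states are kept.

\end{document}
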